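# Rollout-based Search Outprunes Alpha-beta: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

FSSS-Minimax evaluates a game tree through repeated rollouts from the root to a leaf. Weinstein, Littman and Goschin showed that it computes the minimax value without visiting any state that alpha-beta prunes. In this paper, we give a shorter proof of their result, which never compares the search windows of the two algorithms. We show that the leaf reached by a rollout can be made to decide the value of the game without changing any reward to its left. No exact algorithm that works from left to right can skip such a leaf.

## 1. Introduction

Rollout methods search a tree by following one trajectory at a time and backing up what they find at its end. The best known is UCT [Kocsis and Szepesvári, 2006], which keeps statistical estimates. Forward-search sparse sampling, or FSSS [Walsh et al., 2010], keeps lower and upper bounds instead, and so can certify its answer.

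The usual benchmark for exact game-tree search is alpha-beta [Knuth and Moore, 1975]. An algorithm *dominates* alpha-beta if, on every tree, it visits only states that alpha-beta visits. SSS\* has this property [Stockman, 1979; Roizen and Pearl, 1983], as does its reformulation by null-window searches [Plaat et al., 1996].

Weinstein et al. [2012] adapted FSSS to minimax trees and showed that it too dominates alpha-beta. Theirs is the only proof of this result that we know. It establishes progress through three separate conditions, and then follows both algorithms down the tree to show that the window of one lies inside the window of the other. The proof given here replaces the three conditions by one inequality, and the joint induction by a change of rewards. All it uses about alpha-beta is that it moves from left to right and returns the correct value.

The next two sections define the setting and the algorithms. Section 4 contains the proof. The discussion then relates it to earlier arguments.

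## 2. Setting

A game tree $G$ is a finite rooted tree whose states are max states, min states and leaves. The children $s_1,\dots,s_k$ of an interior state are ordered from left to right. Neither the branching factor nor the depth need be uniform, and the players need not alternate.

Each leaf $l$ has a real reward $R(l)$, which an algorithm learns by *expanding* $l$. Rewards may repeat. The value $V(s)$ is the reward at a leaf, the largest value of a child at a max state, and the smallest at a min state. We write $V(G)$ for the value of the root.

### 2.1. Alpha-Beta

Alpha-beta is called at a state with a window $(a,b)$, which is $(-\infty,\infty)$ at the root. At a leaf, it returns the reward. At a max state, it searches the children in order with the current window, replaces $a$ by the maximum of $a$ and each value returned, and stops early if $a\ge b$. It returns the largest value it received. Min states are symmetric.

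We use two standard properties.

- Alpha-beta is *directional*: it is deterministic, and the leaves it expands are expanded from left to right.
- Alpha-beta is *exact*: it returns $V(G)$ for every assignment of rewards.

The first is immediate. The second is classical [Knuth and Moore, 1975], and we recall a proof only for completeness. Fix a real $t$ that is not a reward. By induction on height, a call at $s$ with $a<t<b$ returns a value on the same side of $t$ as $V(s)$. Indeed, at a max state, children of value below $t$ return values below $t$ and leave $t$ in the window. The first child of value above $t$, if there is one, is therefore searched with $t$ in the window, and returns a value above $t$. At the root every such $t$ is allowed, so the result is $V(G)$.

## 3. FSSS-Minimax

FSSS-Minimax, from now on FSSS, stores bounds $L(s)$ and $U(s)$ for each state. A state is *closed* when they are equal. The algorithm has a parameter $\epsilon>0$ that is smaller than the difference between any two distinct rewards.

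Because $\epsilon$ is sometimes subtracted from an initial bound, we represent $\pm\infty$ in FSSS by $\pm M$, where $M>|R(l)|+\epsilon$ for every leaf $l$. (Section 5 checks that true infinities give the same rollouts.) Let $D$ be the set consisting of the rewards and $\pm M$. Distinct points of $D$ are more than $\epsilon$ apart.

Algorithm 1 restates Algorithm 2 of Weinstein et al. [2012]. Ties go to the left, as in Section 4 of that paper.

**Algorithm 1: FSSS-Minimax**

```
Solve(G):
    L(s) ← −M and U(s) ← M for all states s
    while L(root) ≠ U(root): Search(root, −M, M)
    return L(root)

Search(s, α, β):
    if s is a leaf:
        L(s) ← U(s) ← R(s)
    if s is a max state:
        u_j ← min(β, U(s_j)) for each child s_j
        m ← max_j u_j;  i ← the least j with u_j = m
        w ← the maximum of α and all u_j with j ≠ i
        α′ ← m − ε if w = m, and w otherwise
        Search(s_i, α′, β)
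        L(s) ← max_j L(s_j);  U(s) ← max_j U(s_j)
    if s is a min state:
        u_j ← max(α, L(s_j)) for each child s_j
        m ← min_j u_j;  i ← the least j with u_j = m
        w ← the minimum of β and all u_j with j ≠ i
        β′ ← m + ε if w = m, and w otherwise
        Search(s_i, α, β′)
        L(s) ← min_j L(s_j);  U(s) ← min_j U(s_j)
```

A *rollout* is the descent from the root to a leaf in one iteration of the loop. No bound changes before the leaf is expanded.

During each rollout, the bounds of every interior state are the maximum or minimum, according to its type, of the corresponding bounds of its children. This is true initially, and the backups restore it after each expansion. By induction from the leaves, $L(s)$ and $U(s)$ therefore belong to $D$ and satisfy $L(s)\le V(s)\le U(s)$.

## 4. Formal Comparison

Negating all values exchanges the two players, so we verify each inductive step at max states only. We begin with termination and correctness.

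**Theorem 1.** *No rollout enters a closed state. FSSS expands each leaf at most once, and it halts and returns $V(G)$.*

**Proof** We claim that every call Search$(s,\alpha,\beta)$ begins with

$$\max(\alpha,L(s))<\min(\beta,U(s)). \tag{1}$$

At the root, this is the loop test. Suppose it holds at a max state $s$, where its right side equals $m$. Then $w\le m$, so $\alpha'<m$. Also $L(s_i)\le L(s)<m$. Since $m=\min(\beta,U(s_i))$, this is (1) for the next call.

By (1), no state entered is closed, so each rollout expands a new leaf. The loop therefore ends, and at that point $L=V=U$ at the root. ■

### 4.1. Siblings to the Left

Next, we show that the children passed over on the left cannot compete with a value in the rollout's final window.

**Lemma 1.** *Let a rollout reach its leaf with window $(\alpha^\ast,\beta^\ast)$. If it moves from $s$ to $s_i$, and $j<i$, then $V(s_j)\le\alpha^\ast$ when $s$ is a max state, and $V(s_j)\ge\beta^\ast$ when $s$ is a min state.*

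**Proof** Throughout the rollout, $\alpha\in D\cup(D-\epsilon)$ and $\beta\in D\cup(D+\epsilon)$. This holds at the root. It is preserved at a max state, because $\alpha'$ is either $\alpha$, or the upper bound of a child, or $m-\epsilon$ with $m\in D\cup\{\beta\}$.

In particular $m\in D\cup(D+\epsilon)$, so no point of $D$ lies strictly between $m-\epsilon$ and $m$. As $\alpha'$ is $w$ or $m-\epsilon$, it follows that

$$d\in D,\quad d\le w,\quad d<m\quad\Longrightarrow\quad d\le\alpha'. \tag{2}$$

For $j<i$, the choice of $i$ gives $u_j<m\le\beta$. Hence $u_j=U(s_j)\in D$, and (2) yields $U(s_j)\le\alpha'$.

Once a point of $D$ is at most $\alpha$, it remains so: at max states (2) applies to it, since $\alpha\le w$ and $\alpha<m$, and min states do not change $\alpha$. Thus $V(s_j)\le U(s_j)\le\alpha^\ast$. ■

### 4.2. FSSS and Alpha-Beta

**Theorem 2.** *Every state of $G$ visited by FSSS is also visited by alpha-beta.*

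**Proof** Let a rollout reach the leaf $l$ with window $(\alpha^\ast,\beta^\ast)$, which is nonempty by (1). Alpha-beta can reach $l$ only through the states of this rollout, so it suffices to show that it expands $l$.

For $x\in(\alpha^\ast,\beta^\ast)$, form a tree $G_x$ from $G$ as follows.

- Leaves to the left of $l$ keep their rewards.
- The leaf $l$ receives reward $x$.
- A leaf to the right of $l$ receives $\alpha^\ast$ if its path from the root departs from the rollout at a max state, and $\beta^\ast$ if it departs at a min state.

In $G_x$, every alternative to the rollout's move has value at most $\alpha^\ast$ at a max state and at least $\beta^\ast$ at a min state. On the left this is Lemma 1, and on the right it holds by construction. So $x$ propagates from $l$ to the root, and $V(G_x)=x$.

Suppose alpha-beta skips $l$ in $G$. It is directional and nothing to the left of $l$ has changed, so it skips $l$ in every $G_x$. The trees $G_x$ differ from one another only at $l$, so it returns the same number on all of them. This contradicts exactness. ■

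## 5. Discussion

Theorems 1 and 2 are the two theorems of Weinstein et al. [2012], with the same numbering. Their comparison of windows has to relate the bounds of FSSS to the values alpha-beta returns at interior states, which after a cutoff need not be minimax values. Neither those values nor alpha-beta's windows appear in Section 4. The proof therefore applies unchanged to the leaves expanded by any exact directional algorithm.

Several ingredients have earlier sources. Inequality (1) combines the three conditions of Weinstein et al. with $\alpha<\beta$. It is also the condition by which Huang [2015] defines a family of correct rollout algorithms, which includes implementations of alpha-beta and MT-SSS\*. Bounding the values of siblings by their stored bounds, as in Lemma 1, is part of the original proof as well.

Describing the states that alpha-beta visits through the left siblings of their ancestors goes back to Fuller et al. [1973] and Baudet [1978], and Roizen and Pearl [1983] used such a description to compare it with SSS\*. The notion of a directional algorithm is from Pearl [1980]. Altering unread rewards is a standard adversary technique, used for game trees by Knuth and Moore [1975]. Our contribution is to combine these ideas into a short proof for FSSS.

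Two conventions deserve comment. First, Theorem 2 would be false with arbitrary tie-breaking. Take a max root with two min children, whose leaves have rewards $2,3$ and $1,0$. Alpha-beta skips the last leaf, while FSSS with ties to the right expands it first.

Second, nothing changes if FSSS uses true infinities, with $\infty-\epsilon=\infty$. Identifying $\pm M$ with $\pm\infty$, the two versions of a rollout agree until $\epsilon$ is first applied to an infinite value. By symmetry, suppose this happens at a max state. The chosen child then has $U=M$, and its window is $(M-\epsilon,M)$ in one version and $(\infty,\infty)$ in the other. From there, both versions take the leftmost child with $U=M$ at max states, and the first child, which also has $U=M$, at min states. Neither window changes again, so they reach the same leaf and perform the same backups.

## 6. Future Work

Weinstein et al. [2012] propose extending FSSS to games with chance states. In such games a leaf affects the root through weighted averages, so Lemma 1 would need a replacement. It would be interesting to know whether some natural rollout policy for them still expands only leaves that no exact directional algorithm can skip.
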